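\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Welfare in One-sided Matching: Tight Bounds for\\ Universal Truthfulness and for Thick Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much welfare a truthful mechanism can guarantee when $n$ agents must be matched to $n$ items without money, values lie in $[0,1]$, and the optimal welfare is $W<n$. Adamczyk, Sankowski and Zhang placed the answer between $W^2/(en)$ and $W^2/n$. For \emph{universally truthful} mechanisms we close the gap: the answer is $W^2/(2n)+O(1)$, and Random Serial Dictatorship is optimal up to a factor $1+1/n$. For mechanisms that are \emph{truthful in expectation} we lower the upper bound to $W-n/4+1$ when $W\ge n/2$. We then give a mechanism that meets the resulting curve up to $o(n)$ in \emph{thick} markets, where some nearly optimal fractional matching spreads every agent over many items. The hard instances are thick as well. Thus, as $W/n\to1$, the best guarantee in large thick markets tends to one half of the optimum under the first notion of truthfulness and to three quarters under the second. Without thickness, truthfulness in expectation still allows a fraction $\sqrt{13}-3>0.605$ in this limit.
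\end{abstract}

\section{Introduction}

In a one-sided matching problem, $n$ indivisible items are distributed among $n$ agents with private preferences. Every agent must receive exactly one item, and payments are not allowed. We consider \emph{normalized von Neumann-Morgenstern preferences}, in which each agent has a value in $[0,1]$ for each item. The standard truthful mechanism is \emph{Random Serial Dictatorship} (RSD), which lets the agents pick one after another in a random order.

No truthful mechanism has a constant approximation ratio in this setting. Adamczyk, Sankowski and Zhang~\cite{ASZ} obtained a more informative statement by expressing the guarantee as a function of the optimal welfare $W$. They proved that RSD collects at least $W^2/(en)$, and that no truthful mechanism can guarantee more than $W^2/n$. The gap matters most when a constant fraction of the agents can be satisfied. For $W$ close to $n$, these bounds say only that between $37\%$ and $100\%$ of the optimum can be guaranteed.

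We show how far the two bounds can be moved. The answer depends on whether truthfulness is required for every outcome of the mechanism's coins (\emph{universal truthfulness}) or only \emph{in expectation}. Under the first notion, both bounds move to the same place.

\begin{result}
For every $n$ and every $0<W<n$, the best welfare that a universally truthful mechanism can guarantee on instances with optimum $W$ is $W^2/(2n)+O(1)$. RSD is within a factor $1+1/n$ of the best guarantee.
\end{result}

Under the second notion the relevant curve is
\[
\Psi(W)=\begin{cases}W^2/n&\text{if }W\le n/2,\\ W-n/4&\text{if }W\ge n/2.\end{cases}
\]
It lies below $W^2/n$ by $(W-n/2)^2/n$ when $W>n/2$.

\begin{result}
For $0<W<n$, no mechanism that is truthful in expectation guarantees welfare $\Psi(W)+1$ on all instances with optimum $W$.
\end{result}

Let $W_B$ be the best welfare of a fractional matching whose entries are at most $1/B$. Informally, a market is \emph{thick} if $W_B$ is close to $W$ for a large $B$. This holds, for example, if there are only $o(n)$ kinds of items or only $o(n)$ kinds of agents. The instances behind both impossibility results are thick, so the next result settles the problem for large thick markets.

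\begin{result}
For every integer $16<B\le\sqrt n$ there is a symmetric mechanism, truthful in expectation on all instances, whose welfare is at least $\Psi(W_B)-9n/\sqrt B$.
\end{result}

In particular, in thick markets with $W=xn$ and fixed $0<x\le1/2$, the upper bound of~\cite{ASZ} is asymptotically exact, and it is twice what universal truthfulness allows. Our last result separates the two notions without any thickness assumption.

\begin{result}
There is a symmetric mechanism, truthful in expectation, whose welfare is at least $(\sqrt{13}-3-o(1))n$ on all instances with $W\ge(1-o(1))n$.
\end{result}

\subsection{Related work}

The parametrization by $W$ is due to~\cite{ASZ}. The analysis of RSD given there actually yields $W-n+ne^{-W/n}$, which is asymptotic to $W^2/(2n)$ for $W=o(n)$ and equals $n/e$ at $W=n$. Bhalgat, Chakrabarty and Khanna~\cite{BCK} showed that, under RSD, asymptotically at least half of the agents do as well as in any fixed matching. Our Theorem~\ref{thm:rsd} is a weighted, continuous-time form of their coupling argument, and the main new content of Result~1 is the impossibility.

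Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ} proved that the optimal ratio for unit-range and unit-sum values is $\Theta(1/\sqrt n)$. Both \cite{BCK} and \cite{FFZ} use agents with a common ranking to limit mechanisms that see only rankings. A universally truthful mechanism may use the numerical values of some agents to allocate to others, so a further argument is needed. Ours resembles the inductions used to study budget balance of Groves mechanisms~\cite{GL}.

The mechanism of Result~3 offers budget sets like those of the pseudo-market of Hylland and Zeckhauser~\cite{HZ}, which is itself not truthful. Truthful approximations of such markets by sequential choice from budget sets were studied by Hashimoto~\cite{Has} in a large-market limit. Our price update follows Blackwell's approachability argument~\cite{Bla}; see~\cite{AD} for related methods in random-order allocation. The mechanism of Result~4 builds on the Strong Demand Matching mechanism of Cole, Gkatzelis and Goel~\cite{CGG}, to which we add random reserve prices. From Abebe, Cole, Gkatzelis and Hartline~\cite{ACGH}, who approximate the Nash bargaining solution, we take the idea of replacing withheld probability by a uniformly random item.

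\section{Preliminaries}

\paragraph{The model}
The sets of agents and items are $A=I=\{1,\dots,n\}$. Agent $a$ has a valuation $v_a\in[0,1]^I$. We fix an optimal matching $\opt$ and write $W=\sum_a v_a(\opt(a))$. A \emph{lottery} is a probability vector $x$ on $I$, and its value to $a$ is $v_a\cdot x$. We write $|x|$ for the sum of the entries of a nonnegative vector, $\one_H$ for the indicator of $H\subseteq I$, and $\one=\one_I$. By the Birkhoff--von Neumann theorem, a mechanism may be specified by giving each agent a lottery so that the resulting matrix is doubly stochastic. Welfare always means expected welfare.

A mechanism is \emph{truthful in expectation} if no agent can raise his expected value by misreporting, whatever the others report. It is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms. It is \emph{symmetric} if equal reports receive equal lotteries.

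For a mechanism $\M$, let $\overline{\M}$ relabel the agents uniformly at random and then run $\M$. This preserves both kinds of truthfulness and gives a symmetric mechanism. If $\overline{\M}$ has welfare at most $z$ on an instance, then so does $\M$ on some relabeling of that instance.

\paragraph{Thick markets}
For an integer $1\le B\le n$, let $W_B$ be the maximum of $\sum_a v_a\cdot y_a$ over doubly stochastic matrices $y$ with entries at most $1/B$. An instance is \emph{$(B,\delta)$-thick} if $W_B\ge W-\delta n$.

Suppose that the items form $m$ classes of identical copies. Number them class by class, and replace each item $i$ in $\opt$ by the uniform lottery on $i-B+1,\dots,i$ modulo $n$. Only the first $B-1$ items of a class can lose value, so $W_B\ge W-mB$. The same argument applies to $m$ classes of identical agents.

\paragraph{Assignment markets}
The following is needed only in Section~\ref{sec:general}. Each agent $a$ has a nonzero vector $u_a\in\mathbb R_{\ge0}^I$, and each item $i$ has positive \emph{ceilings} $g_i(0)=g_i(1)\ge g_i(2)\ge\cdots$. For a map $c:A\to I$, put $m_i=|c^{-1}(i)|$. A pair $(c,q)$ with $q\in\mathbb R^I_{>0}$ is an \emph{equilibrium} if
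\[
c(a)\in\arg\max_i\, q_iu_a(i)\quad\text{for all }a,\qquad
g_i(m_i+1)\le q_i\le g_i(m_i)\quad\text{for all }i.
\]
After taking logarithms, these are the competitive equilibria of an assignment game. Item $i$ has $n+1$ copies, and copy $m$ has reserve price $-\ln g_i(m)$ and price $-\ln\min\{q_i,g_i(m)\}$. Agent $a$ values it at $\ln u_a(i)$ plus a large constant, and pairs with $u_a(i)=0$ are forbidden. The theorems of Shapley and Shubik~\cite{SS} and Leonard~\cite{Leo} (see also \cite[Chapter~8]{RS}) therefore read as follows.

\begin{fact}\label{fact}
The maps that occur in equilibria are exactly the maximizers of
\[
Z(c)=\prod_a u_a(c(a))\prod_i\prod_{m=1}^{m_i}g_i(m),
\]
and every equilibrium vector $q$ forms an equilibrium with every maximizer. There is a coordinatewise largest equilibrium vector. If this vector is always selected, no agent can increase $q_{c(a)}u_a(c(a))$ by misreporting $u_a$.
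\end{fact}

\section{Universal truthfulness and RSD}

For $k=\lfloor W\rfloor$, let
\[
\Phi(W)=1+2+\dots+k+(W-k)(k+1).
\]
This is the piecewise linear interpolation of $k(k+1)/2$, so $0\le\Phi(W)-W(W+1)/2\le1/8$. In RSD we let each agent break ties by a strict order chosen independently of the order of arrival. Uniformly random tie-breaking is a special case.

\begin{thm}\label{thm:rsd}
The welfare of RSD is at least $\Phi(W)/(n+1)$, which is at least $W^2/(2n)$.
\end{thm}

\begin{proof}
Fix the tie-breaking orders, and let the agents arrive at independent uniform times in $[0,1]$. Let $\tau_i$ be the time at which item $i$ is taken. Let $\tau_i^{-a}$ be the corresponding time in the run without agent $a$, or $1$ if $i$ is never taken in that run.

At every moment, the items available in the full run form a subset of those available without $a$. Indeed, if an agent's choice from the larger set belongs to the smaller set, he chooses it there too. Hence $\tau_i\le\tau_i^{-a}$.

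The two runs coincide until $a$ arrives, and $\tau^{-a}_{\opt(a)}$ is independent of his arrival time. So he finds $\opt(a)$ available with probability $\E[\tau^{-a}_{\opt(a)}]\ge\E[\tau_{\opt(a)}]$, and the welfare is at least
\[
\E\Big[\sum_a v_a(\opt(a))\,\tau_{\opt(a)}\Big].
\]
The numbers $\tau_i$ are the sorted arrival times $t_1<\dots<t_n$ in some order. Their coefficients lie in $[0,1]$ and add up to $W$. The sum is therefore at least $t_1+\dots+t_k+(W-k)t_{k+1}$, with the last term absent if $k=n$. Now use $\E[t_j]=j/(n+1)$. The second bound follows from $(W+1)/(n+1)\ge W/n$.
\end{proof}

No universally truthful mechanism improves on this by more than a factor $1+1/n$.

\begin{thm}\label{thm:universal}
Let $\M$ be universally truthful, $0<W<n$ and $\eps>0$. There is an instance with optimum $W$ on which $\M$ has welfare at most $\Phi(W)/n+\eps$. It satisfies $W_B\ge W-B$ for all $B\le n$.
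\end{thm}

The agents in the instance share one ranking, but their values drop at different points of it. Truthfulness prevents an agent's own drop point from affecting his item. The mechanism might still infer that point from the other reports. The next lemma shows that it cannot use such an inference, because every item has to be assigned.

\begin{lem}\label{lem:uniform}
Let $\mathcal T$ be a set of valuations and $H\subseteq I$. Suppose that, on profiles in $\mathcal T^A$, the probability that $\M$ gives an agent an item of $H$ does not depend on his own report. Then, on every such profile, $\overline{\M}$ gives every agent an item of $H$ with probability $|H|/n$.
\end{lem}

\begin{proof}
Under $\overline{\M}$, this probability depends only on the multiset $Q$ of the other $n-1$ reports. Write it as $|H|/n+f(Q)$. All items of $H$ are assigned, so
\begin{equation}\label{eq:balance}
\sum_a f(v_{-a})=0\qquad\text{for every }v\in\mathcal T^A.
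\end{equation}
Fix $v^0\in\mathcal T$. We prove $f(Q)=0$ by induction on the number $r\le n-1$ of members of $Q$ that differ from $v^0$. Apply \eqref{eq:balance} to the profile consisting of $Q$ and one more copy of $v^0$. Exactly $n-r$ agents report $v^0$, and each contributes $f(Q)$. The other $r$ terms vanish by induction. Hence $f(Q)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\mathcal T$ consist of the valuations that are strictly decreasing in the index of the item. In a deterministic truthful mechanism, an agent receives the same item for all his reports in $\mathcal T$. Otherwise the type with the worse item would imitate the other type. Lemma~\ref{lem:uniform} thus applies to every singleton $H$, and $\overline{\M}$ gives everybody the uniform lottery on profiles in $\mathcal T^A$.

For small $\eta>0$, define $W'\in(0,n)$ by $(1-\eta)W'+\eta(n-1)/2=W$. Let
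\[
w=(1,\dots,1,\,W'-\lfloor W'\rfloor,\,0,\dots,0)
\]
have sum $W'$, and set
\[
v_a(i)=(1-\eta)\,w_a\,\one_{\{1,\dots,a\}}(i)+\eta\,\frac{n-i}{n}.
\]
These valuations belong to $\mathcal T$. The second term contributes $\eta(n-1)/2$ to every matching. So the identity matching is optimal, and its welfare is $W$. Uniform lotteries have welfare
\[
(1-\eta)\sum_a w_a\frac an+\eta\frac{n-1}2=(1-\eta)\frac{\Phi(W')}{n}+\eta\frac{n-1}2,
\]
which tends to $\Phi(W)/n$ as $\eta\to0$. A suitable relabeling is the required instance for $\M$.

Finally, give agent $a$ the uniform lottery on $a-B+1,\dots,a$ modulo $n$. The first term of his value is unchanged when $a\ge B$, so $W_B\ge W-B$.
\end{proof}

\section{Truthfulness in expectation and thick markets}

We now let the agents pick lotteries instead of items. The \emph{load} $Y_i$ is the total probability of item $i$ handed out so far. Items are priced by their loads, and each agent may spend the average price. Fix an integer $16<B\le\sqrt n$, and put $\eps=4/\sqrt B$ and $T=\lfloor(1-\eps)n\rfloor$.

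\begin{algorithm}[h]
Order the agents uniformly at random and set $Y=0$\;
\For{$t=0,\dots,T-1$}{
let $L$ be the $B$-th smallest load, $p_i=\max\{Y_i-L,0\}$ and $\bar p=|p|/n$\;
give the next agent his best lottery $x$ subject to $p\cdot x\le\bar p$ and $x_i\le\min\{2/B,\,1-Y_i\}$ for all $i$, breaking ties by a fixed rule\;
set $Y=Y+x$\;
}
Give every remaining agent the lottery $(\one-Y)/(n-T)$.
\caption{$\mathrm{MARKET}_B$}
\end{algorithm}

\begin{thm}\label{thm:market}
For every integer $16<B\le\sqrt n$, the mechanism $\mathrm{MARKET}_B$ is symmetric and truthful in expectation, and its welfare is at least $\Psi(W_B)-9n/\sqrt B$.
\end{thm}

\begin{proof}
Call an item \emph{open} if $Y_i\le1-2/B$, and \emph{closed} otherwise. At step $t$ the loads add up to $t$, so
\[
L\le\frac{t}{n-B+1}\le\frac{1-\eps}{1-1/B}\le1-\frac2B.
\]
The $B$ least loaded items are therefore open and have price zero. The uniform lottery $f$ on them is always an allowed choice, and the output is doubly stochastic. No agent's report affects the set from which he chooses, which proves truthfulness. Symmetry follows from the random order.

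\emph{Few items are closed.} Let $D=Y-(t/n)\one$. The lottery $x$ chosen at step $t$ satisfies
\[
Y\cdot x\le L+p\cdot x\le L+\bar p=\frac1n\sum_i\max\{Y_i,L\}\le\frac{t+B}{n}.
\]
Since $D\cdot\one=0$, this step increases $\|D\|_2^2$ by
\[
2D\cdot x+\|x-\one/n\|_2^2\le\frac{2B}{n}+\frac2B\le\frac4B.
\]
So $\|D\|_2^2\le4n/B$ throughout. Put $s=1-t/n\ge\eps$. A closed item has $D_i>s-2/B\ge s/2$, so at most $16n/(Bs^2)$ items are closed at step $t$.

\emph{The remaining agents have a good fractional matching.} Let $y$ attain $W_B$. The set $R$ of agents not yet served is a uniformly random set of size $sn$. The column sum $\sigma_i=\sum_{a\in R}y_{ai}$ has mean $s$. The events $a\in R$ are negatively correlated, so its variance is at most $s\sum_a y_{ai}^2\le s/B$. Hence
\[
\E[\max\{\sigma_i-s,0\}]=\tfrac12\E|\sigma_i-s|\le\tfrac12\sqrt{s/B}.
\]
Restrict $y$ to the rows in $R$, scale every column whose sum exceeds $s$ down to sum $s$, and set the columns of closed items to zero. Call the result $y'$. The last two operations remove expected mass at most $\frac n2\sqrt{s/B}+16n/(Bs)$. With $w_a=v_a\cdot y'_a\in[0,1]$, we get
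\begin{equation}\label{eq:remaining}
\E\Big[\frac1{sn}\sum_{a\in R}w_a\Big]\ge\frac{W_B}{n}-\frac1{2\sqrt{sB}}-\frac{16}{Bs^2}.
\end{equation}

\emph{Much of this matching is affordable.} Let $\pi_a=p\cdot y'_a/\bar p$, with $\pi_a=0$ if $\bar p=0$. The columns of $y'$ sum to at most $s$, so the average of $\pi_a$ over $R$ is at most $1$. Put $\lambda_a=1/\max\{1,\pi_a\}$. The lottery
\[
\lambda_ay'_a+(1-\lambda_a|y'_a|)f
\]
uses only open items, has entries at most $2/B$, and costs at most $\bar p$. If $a$ is served next, he thus obtains value at least $\lambda_aw_a$.

For $z\in[0,1/2]$ we have $\lambda_a\ge2z-z^2\pi_a$, because $1\ge2z$ and $1/\pi+z^2\pi\ge2z$ for $\pi>0$. Since $w_a\le1$, it follows that
\[
\lambda_aw_a\ge2zw_a-z^2\pi_a.
\]
Take $z=\min\{W_B/n,1/2\}$, so that $2zW_B/n-z^2=\Psi(W_B)/n$. Given the history, the next agent is uniform in $R$. By \eqref{eq:remaining}, his expected value is at least
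\[
\frac{\Psi(W_B)}{n}-\frac1{2\sqrt{sB}}-\frac{16}{Bs^2}.
\]
Sum over $s=r/n$ for $n-T<r\le n$. The two error terms add up to at most $n/\sqrt B$ and $16n/(B\eps)=4n/\sqrt B$, respectively. Since $\Psi\le3n/4$, the last $n-T$ agents account for a further loss of at most $\frac34(\eps n+1)\le4n/\sqrt B$.
\end{proof}

The curve $\Psi$ cannot be raised. The instance of~\cite{ASZ} hides the agents who need a scarce item among agents who value everything near zero. We hide them among agents who value everything near some $\alpha$, which may be close to one.

\begin{thm}\label{thm:expectation}
Let $\M$ be truthful in expectation and $0<W<n$. There is an instance with optimum $W$ on which $\M$ has welfare less than $\Psi(W)+1$. It satisfies $W_B\ge W-B$ for all $B\le n$.
\end{thm}

\begin{proof}
Let $h=\lfloor\min\{W,n/2\}\rfloor$, $H=\{1,\dots,h\}$ and $\alpha=(W-h)/(n-h)\in[0,1)$. For $0<\eta\le1-\alpha$, set
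\[
v_a=\one_H\quad(a\le h),\qquad v_a=\alpha\one+\eta\one_H\quad(a>h).
\]
The identity matching is optimal and has welfare $h+(n-h)\alpha=W$. The cyclic lotteries from the proof of Theorem~\ref{thm:universal} give $W_B\ge W-B$.

Let $\mathcal T$ consist of the valuations $\alpha'\one+\eta'\one_H$ with $\eta'>0$. Every such type wants to maximize the probability of receiving an item of $H$. By truthfulness, all of an agent's reports in $\mathcal T$ give him the same probability. Lemma~\ref{lem:uniform} now shows that the welfare of $\overline{\M}$ is
\[
\frac{h^2}{n}+(n-h)\Big(\alpha+\frac{\eta h}{n}\Big)=W-(1-\eta)\frac{h(n-h)}{n}.
\]
If $W\le n/2$, its limit as $\eta\to0$ is $h^2/n+(W-h)<\Psi(W)+1$. Otherwise the limit is at most $W-n/4+1/(4n)$. Take $\eta$ small and relabel the agents.
\end{proof}

Theorems~\ref{thm:rsd}--\ref{thm:expectation} together with the fact that $\Psi$ is $1$-Lipschitz give the following.

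\begin{cor}
Let $B=B(n)\to\infty$ and $\delta=\delta(n)\to0$, with $B\le\sqrt n$ and $\delta\ge B/n$. For $0<W<n$, the best guarantee on $(B,\delta)$-thick instances with optimum $W$ is $W^2/(2n)+O(1)$ under universal truthfulness, and $\Psi(W)\pm o(n)$ under truthfulness in expectation.
\end{cor}

\section{Truthfulness in expectation and general markets}\label{sec:general}

If an agent needs one particular item, a lottery spread over many items is of little use to him. We show that the barrier of Theorem~\ref{thm:universal} can be passed even then, when $W$ is close to $n$.

\begin{thm}\label{thm:general}
There is a symmetric mechanism, truthful in expectation, with the following property. For every $\delta\in[0,1]$, its welfare on every instance with $W\ge(1-\delta)n$ is at least
\[
\big(\sqrt{13}-3-O(\delta^{1/5}+n^{-1/5})\big)\,n.
\]
\end{thm}

We first hand out at most $2/3$ of each agent's probability through an assignment market, and then fill in the rest without affecting incentives.

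Let $b_a=|v_a|/n$ be the value of the uniform lottery. Put $u_a(i)=\max\{v_a(i)-b_a,0\}$, except that $u_a=\one$ if $v_a$ is constant. Independently for each item, take the ceilings
\[
g_i(0)=g_i(1)=\tfrac23,\qquad g_i(2)\text{ uniform in }[\tfrac13,\tfrac23],\qquad g_i(m)=\tfrac1m\quad(m\ge3).
\]
Let $q$ be the largest equilibrium vector, and let $c$ be the first maximizer of $Z$ in a fixed order. Define
\[
d_i=\tfrac23-q_i,\qquad e_i=\E[\max\{m_i-1,0\}],\qquad \bar e(v)=\frac1n\sum_ie_i.
\]
For a single draw of the ceilings an item may be overused. The next lemma shows that it is not overused on average, and that $d_i$ is small unless the item attracts excess agents.

\begin{lem}\label{lem:item}
For every item $i$ we have $\E[m_iq_i]\le1$, $\E[d_i]\le e_i/3$ and $\E[m_id_i]\le2e_i/3$.
\end{lem}

\begin{proof}
The inequalities are linear, so we may condition on all ceilings except $g=g_i(2)$. The product $Z(c)$ does not depend on $g$ if $m_i\le1$, and is proportional to $g$ if $m_i\ge2$.

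Suppose first that $m_i\ge3$ for some $g>1/3$. The corresponding pair $(c,q)$ has $q_i\le1/3$ and is an equilibrium for every $g$. By Fact~\ref{fact}, all maximizers then have $m_i\ge2$ whenever $g>1/3$. So the set of maximizers does not vary in this range, and $m_i$ almost surely equals a constant $m\ge3$. From $1/(m+1)\le q_i\le1/m$ we obtain
\[
mq_i\le1,\qquad d_i\le\frac23\le\frac{m-1}3,\qquad md_i\le\frac{2m}3-\frac m{m+1}\le\frac{2(m-1)}3.
\]

Otherwise $m_i\le2$ almost surely. Then $m_iq_i\le2g$, and $\E[2g]=1$. There is a threshold $\rho\in[1/3,2/3]$ such that $m_i\le1$ for $g<\rho$ and $m_i=2$ for $g>\rho$. Thus $e_i=2-3\rho$. It suffices to show that $q_i\ge\rho$ almost surely, since this means $d_i\le e_i/3$.

If $\rho=1/3$, then $q_i\ge g_i(3)=\rho$. If $\rho>1/3$, let $q'$ be an equilibrium vector at $g=\rho$. By continuity some maximizer at $g=\rho$ has $m_i\le1$. Hence $q'_i\ge\rho$, and this maximizer remains in equilibrium with $q'$ for all $g<\rho$. If $\rho<2/3$, some maximizer at $g=\rho$ also has $m_i=2$, and it remains in equilibrium with $q'$ for all $g>\rho$. So $q'$ is an equilibrium vector for every $g$. As $q$ is the largest one, $q_i\ge q'_i\ge\rho$.
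\end{proof}

Define
\[
x_a=\E\big[q_{c(a)}\one_{\{c(a)\}}+d_{c(a)}\one/n\big],\qquad
\kappa_a=\frac1{1+\frac23\sup_{v'_a}\bar e(v'_a,v_{-a})},\qquad P_a(v)=\kappa_ax_a.
\]
By Lemma~\ref{lem:item}, each column of $x$ sums to at most $1+\frac23\bar e(v)$. Each column of $P$ therefore sums to at most $1$. The row sum $|P_a|=\frac23\kappa_a$ is at most $2/3$ and does not depend on the report of $a$. Moreover,
\[
v_a\cdot x_a=\tfrac23b_a+\E\big[q_{c(a)}(v_a(c(a))-b_a)\big].
\]
For nonconstant $v_a$, the term inside the expectation is at most $q_{c(a)}u_a(c(a))$ under any report, with equality under the true one. For constant $v_a$ it is always zero. By Fact~\ref{fact}, the true report maximizes $v_a\cdot P_a$. Under that report, the equilibrium condition gives
\begin{equation}\label{eq:value}
v_a\cdot x_a\ge\tfrac23b_a+\E[q_i](v_a(i)-b_a)\ge\E[q_i]\,v_a(i)\qquad\text{for every item }i.
\end{equation}

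Next we bound the number of excess agents. Fix a matching $o$ and an integer $K\ge4$, and let $\eta=1/K^2$. Call agent $a$ \emph{keen} if $v_a(o(a))\ge1-\eta^2$ and $b_a\le1-\eta$.

\begin{lem}\label{lem:excess}
If at most $\beta n$ agents are not keen, then $\bar e(v)\le\beta+4/K$.
\end{lem}

\begin{proof}
A keen agent has $u_a(o(a))\ge(1-\eta)(1-b_a)\ge(1-\eta)u_a(c(a))$. The equilibrium condition yields $q_{c(a)}\ge(1-\eta)q_{o(a)}$, and so $d_{o(a)}\ge d_{c(a)}-\eta$.

For a given draw of the ceilings, consider the nested sets $J_r=\{i:d_i>r\eta\}$. Choose $r\in\{1,\dots,K\}$ with $|J_{r-1}|-|J_r|\le n/K$. A keen agent with $c(a)\in J_r$ has $o(a)\in J_{r-1}$, and every item of $J_r$ has $m_i\ge1$. Hence
\[
\sum_{i\in J_r}\max\{m_i-1,0\}\le\beta n+|J_{r-1}|-|J_r|\le\beta n+n/K.
\]
An item outside $J_r$ has $q_i\ge2/3-1/K>1/3$. It therefore has $m_i\le2$, with equality only if $g_i(2)\ge2/3-1/K$. The expected number of items with such a ceiling is $3n/K$.
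\end{proof}

It remains to distribute the unused probability. Sharing the actual leftovers would let an agent influence his share. Instead, we ignore a few random agents, which makes the leftovers predictable without his report.

Let $\eps=3n^{-1/5}$, and assume that $\eps<1/2$. Fix a set $S$ of $\lceil\eps n\rceil$ agents. Let $R$ contain $S$, and each other agent independently with probability $\eps$. Let $v^R$ be the profile $v$ with the valuations of $R$ replaced by zero. For $a\notin S$, put
\[
P'_a=(1-\eps)\,\E_R\big[\one[a\notin R]\,P_a(v^R)\big].
\]

\begin{lem}\label{lem:complete}
There is a mechanism, truthful in expectation, in which each $a\notin S$ receives $P'_a+(1-|P'_a|)\,r^a$, where $r^a$ is a lottery with entries at most $3/n$.
\end{lem}

\begin{proof}
Let $F=(1-\eps)\sum_{a\notin R}P_a(v^R)$, so that $0\le F_i\le1-\eps$ and $|F|\le2n/3$. For $a\notin S$ put
\[
Y=\E[F],\qquad Y^a=\E[F\mid a\in R],\qquad r=\frac{\one-Y}{|\one-Y|},\qquad r^a=\frac{\one-Y^a}{|\one-Y^a|}.
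\]
Both denominators lie in $[n/3,n]$. Thus $r^a_i\le3/n$ and $r_i\ge\eps/n$.

The variables $\chi_a=(\one[a\in R]-\eps)/\sqrt{\eps(1-\eps)}$, for $a\notin S$, are orthonormal, and
\[
\E[F_i\chi_a]=\sqrt{\eps/(1-\eps)}\,(Y_i^a-Y_i).
\]
Bessel's inequality gives $\sum_{a\notin S}(Y^a_i-Y_i)^2\le1/\eps$, and so $\sum_{a\notin S}|Y^a_i-Y_i|\le\sqrt{n/\eps}$. Consequently
\[
\sum_{a\notin S}|r_i^a-r_i|\le\sum_{a\notin S}\Big(\frac{3|Y^a_i-Y_i|}{n}+\frac{9\|Y^a-Y\|_1}{n^2}\Big)\le\frac{12}{\sqrt{\eps n}}\le\eps^2.
\]
We have $\sum_{a\notin S}(1-|P'_a|)=|\one-Y|-|S|$. The agents outside $S$ therefore receive item $i$ with total probability at most
\[
Y_i+(|\one-Y|-|S|)\,r_i+\eps^2=1-|S|r_i+\eps^2\le1.
\]
Divide what is left equally among the agents of $S$, whose reports are never read. The resulting matrix is doubly stochastic. For $a\notin S$, neither $r^a$ nor $|P'_a|$ depends on his report, and the true report maximizes $v_a\cdot P'_a$.
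\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Relabel the agents at random and run the mechanism of Lemma~\ref{lem:complete}. For the finitely many $n$ with $\eps\ge1/2$, run RSD instead. Write $\xi=\delta^{1/5}+n^{-1/5}$. We may assume that $\delta\ge1/n$ and that $\xi$ is smaller than a suitable constant. Define keen agents using $o=\opt$ and $K=\lfloor\delta^{-1/5}\rfloor$.

Call agent $a$ \emph{flat} if $b_a>1-\eta$, and let $\beta n$ be the number of flat agents. The lottery of a flat agent outside $S$ is a mixture of items worth at least $b_a$, the uniform lottery, and $r^a$. The value of $r^a$ is at least $1-3(1-b_a)$. So the flat agents together obtain at least $(\beta-O(\xi))n$.

At most $\delta n/\eta^2\le n/K$ agents are neither flat nor keen. By Chebyshev's inequality, $|R|\le3\eps n$ with probability $1-O(\xi)$. Fix such an $R$. In $v^R$, at most $(\beta+O(\xi))n$ agents are not keen, and this remains true after any one report is changed. Lemma~\ref{lem:excess} shows that, at the profile $v^R$,
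\[
\bar e\le\beta+O(\xi),\qquad\kappa_a\ge\frac1{1+2\beta/3}-O(\xi)\quad\text{for all }a.
\]
By Lemma~\ref{lem:item}, the sum of $\E[q_{o(a)}]$ over the keen agents of $v^R$ is at least
\[
\Big(\frac23(1-\beta)-\frac\beta3-O(\xi)\Big)n.
\]
These agents lie outside $R$ and are not flat. Apply \eqref{eq:value} to them with $i=o(a)$, average over $R$, and add the flat agents. The welfare per agent is at least
\[
\beta+\frac{2/3-\beta}{1+2\beta/3}-O(\xi)=\frac{2+2\beta^2}{3+2\beta}-O(\xi).
\]
For $\gamma=\sqrt{13}-3$ we have $2+2\beta^2-\gamma(3+2\beta)=2(\beta-\gamma/2)^2\ge0$, which completes the proof.
\end{proof}

\section{Open question}

We have not determined the best guarantee under truthfulness in expectation in markets that are not thick. As $n\to\infty$ and $W/n\to1$ with $W<n$, Theorems~\ref{thm:expectation} and~\ref{thm:general} place it between $0.605$ and $0.75$ of the optimum. Is there a mechanism, truthful in expectation, that matches every agent and obtains $\Psi(W)-o(n)$ on all instances? By Theorem~\ref{thm:market}, a negative answer would need instances in which every fractional matching with small entries loses a constant fraction of the optimum.

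\begin{thebibliography}{99}
\bibitem{ACGH} R. Abebe, R. Cole, V. Gkatzelis and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. SODA 2020. arXiv:1903.07797.
\bibitem{ASZ} M. Adamczyk, P. Sankowski and Q. Zhang. Efficiency of truthful and symmetric mechanisms in one-sided matching. SAGT 2014. arXiv:1407.3957.
\bibitem{AD} S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.
\bibitem{BCK} A. Bhalgat, D. Chakrabarty and S. Khanna. Social welfare in one-sided matching markets without money. APPROX 2011. arXiv:1104.2964.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6, 1956.
\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: allocating divisible items without payments. EC 2013.
\bibitem{FFZ} A. Filos-Ratsikas, S. K. S. Frederiksen and J. Zhang. Social welfare in one-sided matchings: Random priority and beyond. SAGT 2014. arXiv:1403.1508.
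\bibitem{GL} J. Green and J.-J. Laffont. \emph{Incentives in Public Decision-Making}. North-Holland, 1979.
\bibitem{Has} T. Hashimoto. The generalized random priority mechanism with budgets. \emph{Journal of Economic Theory} 177, 2018.
\bibitem{HZ} A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy} 87, 1979.
\bibitem{Leo} H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy} 91, 1983.
\bibitem{RS} A. E. Roth and M. Sotomayor. \emph{Two-Sided Matching}. Cambridge University Press, 1990.
\bibitem{SS} L. S. Shapley and M. Shubik. The assignment game I: The core. \emph{International Journal of Game Theory} 1, 1971.
\end{thebibliography}
\end{document}
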